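# A Regular Exponential Family of Densities on $\mathbb R^d$ Whose Means Are Modes Is Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

The densities of a regular exponential family factor as $\exp(-d_\phi(x,\mu))\,b_\phi(x)$, where $d_\phi$ is a Bregman divergence and $\mu$ is the mean. For Gaussians the factor $b_\phi$ is constant. We prove the converse for Lebesgue densities in every dimension. Equivalently, if every member of such a family has a mode at its mean, then the family is Gaussian with fixed covariance. No smoothness or shape assumption is needed. We also show that a regular family whose mixture under a flat prior on the natural parameter is constant on $\mathbb R^d$ is Gaussian. Both results are nonlocal counterparts of the Jörgens–Calabi–Pogorelov theorem. They follow from a rigidity theorem for random walks that are martingales in two Legendre-dual coordinate systems. As consequences, the Lebesgue integral of $\exp(-d_\phi(\cdot,\mu))$ over a full-dimensional domain is independent of $\mu$ only for Mahalanobis distances, and under additive Gaussian noise the posterior mean is a posterior mode for every observation only when the prior density is Gaussian.

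**Keywords:** Bregman divergences, exponential families, soft clustering, Gaussian characterization, Liouville theorem, martingales

## 1. Introduction

A centroid-based clustering method can be specified by a distortion function or by a probabilistic model. Banerjee, Merugu, Dhillon and Ghosh (2005), cited below as BMDG, connected the two descriptions. They showed that the mean is the best representative of a cluster under every Bregman divergence, and that every regular exponential family can be written as

$$p_\theta(x)=\exp(-d_\phi(x,\mu))\,b_\phi(x),\qquad \mu=E_\theta[X]. \tag{1}$$

The factor $b_\phi$ cancels from their clustering updates, but it is part of the model being fitted. When it is constant, the divergence is itself the negative log-density up to a constant. Points of lower distortion are then more probable, and the centroid is the most probable point of its cluster. BMDG observe in their Example 9 that this happens for Gaussians. This suggests a question: *which Bregman divergences are negative log-densities without any correction?* We show that, for Lebesgue densities, *only the Mahalanobis distances are*.

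Analytically, the task is to find the convex functions $\phi$ for which

$$\int \exp(-\beta\, d_\phi(x,\mu))\,dx\quad\text{does not depend on }\mu. \tag{2}$$

Suppose that $\phi$ is smooth on $\mathbb R^d$ with positive definite Hessian, and that (2) holds for *all* $\beta>0$. Letting $\beta\to\infty$ shows that $\det\nabla^2\phi$ is constant, so $\phi$ is quadratic by the theorem of Jörgens (1954), Calabi (1958) and Pogorelov (1972). An exponential family, however, supplies (2) at a *single* value of $\beta$, and this limit is unavailable.

The main difficulty arises when $d\ge2$. The peak height of a log-concave density determines the determinant of its covariance up to constants. On the line, (2) therefore bounds $\phi''$ above and below. In higher dimensions it leaves the shape of the covariance free, and that shape could degenerate as $\mu$ varies.

We control the shape by a random walk. From a point $x$, draw the next point from the member of the family with mean $x$. This walk $X_n$ is a martingale. When $b_\phi$ is constant, $\nabla\phi(X_n)$ is a martingale too. Comparing the growth of the two gives an approximate triangle inequality for $d_\phi$, then uniform bounds on $\nabla^2\phi$, and finally its constancy.

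### 1.1 Contributions

1. We prove a rigidity theorem for walks that are martingales in both dual coordinate systems and satisfy certain one-step moment conditions (Theorem 1, Section 3).

2. For regular exponential families of Lebesgue densities on $\mathbb R^d$, we show that each of three properties characterizes the Gaussian families: every mean is a mode; $b_\phi$ is constant; the densities are continuous on the mean space and have a common peak height (Theorem 2, Section 4).

3. For the same class of families, we show that if $\int p_\theta(x)^\alpha d\theta$ is a finite positive constant on $\mathbb R^d$ for one $\alpha>0$, then the family is Gaussian (Theorem 3, Section 5).

4. We derive consequences for soft clustering, Bayesian estimation under Gaussian noise, and entropic transport between Lebesgue measures. We also prove a qualitative stability result for log-concave families (Section 6).

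We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\preceq$ orders quadratic forms, and expectations of non-negative forms may be infinite. The conjugate of a convex function $W$ is $W^*$. The letter $C$ denotes a finite constant that may change from line to line.

## 2. Preliminaries

### 2.1 Exponential Families and Bregman Divergences

The Bregman divergence of a strictly convex, differentiable function $W$ is

$$d_W(y,x)=W(y)-W(x)-\langle y-x,\nabla W(x)\rangle .$$

A *Mahalanobis distance* is a divergence $(y-x)^TA(y-x)$ with $A\succ0$.

A closed convex function $W$ is of *Legendre type* if it is strictly convex and differentiable on the nonempty interior of its domain, and $|\nabla W|\to\infty$ at the boundary. In that case $W^*$ is also of Legendre type, and $\nabla W$ is a bijection between the interiors of the two domains (Rockafellar, 1970, Theorem 26.5).

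Let $p_0:\mathbb R^d\to[0,\infty)$ be measurable and not almost everywhere zero. Put

$$\psi(\theta)=\log\int e^{\langle\theta,x\rangle}p_0(x)\,dx,\qquad p_\theta(x)=e^{\langle\theta,x\rangle-\psi(\theta)}p_0(x).$$

The family is *regular* if $\Theta=\{\psi<\infty\}$ is nonempty and open. The following facts about regular families are standard (Barndorff-Nielsen, 1978, Chapters 8–9; BMDG, Section 4).

- Both $\psi$ and $\phi=\psi^*$ are closed, of Legendre type, and smooth in the interiors of their domains.
- The *mean space* $S=\operatorname{int}\operatorname{dom}\phi$ is the interior of the convex hull of the support.
- The member $p_\theta$ has mean $\mu=\nabla\psi(\theta)$ and covariance $\nabla^2\psi(\theta)=\nabla^2\phi(\mu)^{-1}$.
- Equation (1) holds on $S$ with $b_\phi=e^{\phi}p_0$.

We call the family *Gaussian* if it equals $\{N(\mu,\Sigma):\mu\in\mathbb R^d\}$ for some $\Sigma\succ0$. An integrable log-concave function decays exponentially, so every log-concave density generates a regular family.

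**Example 1** For a Gaussian family, $d_\phi(x,\mu)=\frac12(x-\mu)^T\Sigma^{-1}(x-\mu)$ and $b_\phi=\det(2\pi\Sigma)^{-1/2}$. When $d\ge2$, a noncompact set of covariances gives the same constant.

**Example 2** For exponential distributions on $(0,\infty)$, $d_\phi$ is the Itakura–Saito distance and $b_\phi(x)=1/(ex)$. The mean is never a mode.

**Example 3** The choice of Lebesgue measure matters. Every exponential family with support $\{0,1\}^d$ has $b_\phi(x)=\sup_\theta p_\theta(x)=1$ on its support, relative to counting measure.

### 2.2 Log-Concave Densities and Martingales

**Lemma 1** *Let $U$ be $C^2$ with positive definite Hessian on an open convex set $O$, and let $U\to\infty$ at every boundary point of $O$. Suppose that $Y$ has density $e^{-U}$ on $O$, with mean $m$ and covariance $\Sigma$. Then:*

(a) $E\nabla U(Y)=0$ *and* $E[(Y-m)\nabla U(Y)^T]=I$;

(b) $E|\langle a,Y-m\rangle|\cdot E|\langle e,\nabla U(Y)\rangle|\ge\frac14|\langle a,e\rangle|$ *for all* $a,e\in\mathbb R^d$;

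(c) $E\exp\big(\tfrac12(U(Y)-\min U)\big)\le2^d$;

(d) $\Sigma^{-1}\preceq E[\nabla U(Y)\nabla U(Y)^T]=E\nabla^2U(Y)$;

(e) *if $O=\mathbb R^d$, then* $\Sigma\preceq E[\nabla^2U(Y)^{-1}]$.

Part (d) is the Cramér–Rao inequality. Part (e) is Theorem 4.1 of Brascamp and Lieb (1976) applied to linear functions. Appendix A proves (a)–(d). We also use four classical results.

- **Doob's inequality.** A non-negative submartingale satisfies $\Pr(\max_{j\le n}Z_j>t)\le EZ_n/t$.
- **Davis's inequality** (Davis, 1970). A real martingale with $M_0=0$ satisfies $E\big(\sum_{j\le n}(M_j-M_{j-1})^2\big)^{1/2}\le C\,E\max_{j\le n}|M_j|$, with $C$ universal.
- **Borell's inequality** (Borell, 1974). For a log-concave random vector $Y$, any norm and any $r\ge1$, we have $E\|Y\|^r\le C_r(E\|Y\|)^r$.
- **The martingale central limit theorem** (Hall and Heyde, 1980, Section 3.2). For each $n$, take $n$ martingale increments in $\mathbb R^d$, with fourth moments bounded uniformly. If the average of their conditional covariances tends in probability to a constant matrix $\Sigma$, then their sum divided by $\sqrt n$ tends in law to $N(0,\Sigma)$.

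## 3. Bregman Walks

In this section $W$ is of Legendre type, and is $C^2$ with Hessian $H\succ0$ on $S=\operatorname{int}\operatorname{dom}W$. For $x\in S$ define

$$W_x(e)=W(x+e)-W(x)-\langle e,\nabla W(x)\rangle .$$

Both $W_x$ and its conjugate $W_x^*$ are non-negative and vanish at $0$. Each is finite near $0$, so each grows at least linearly at infinity. For $y\in S$,

$$W_x(y-x)=d_W(y,x),\qquad W_x^*(\nabla W(y)-\nabla W(x))=d_W(x,y).$$

We measure separation by the symmetric quantity

$$\rho(x,y)=1+d_W(x,y)+d_W(y,x)=1+\langle y-x,\nabla W(y)-\nabla W(x)\rangle .$$

The linear growth just noted gives

$$|y-x|+|\nabla W(y)-\nabla W(x)|\le C_x\,\rho(x,y). \tag{3}$$

Let $P$ be a Markov kernel on $S$. For $X'\sim P(x,\cdot)$ write

$$\Delta=X'-x,\qquad \Delta^*=\nabla W(X')-\nabla W(x),\qquad Pf(x)=Ef(X').$$

**Definition 1** The kernel $P$ is a *Bregman walk* for $W$ if there are $\kappa,\gamma>0$ such that, for every $x\in S$:

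**(W1)** $E\langle\Delta,\Delta^*\rangle=\kappa d$ and $E\Delta=E\Delta^*=0$;

**(W2)** $E|\langle a,\Delta\rangle|\cdot E|\langle e,\Delta^*\rangle|\ge\gamma|\langle a,e\rangle|$ for all $a,e\in\mathbb R^d$.

Let $X_n$ be the walk started at $x$, and put $\theta_n=\nabla W(X_n)$. By (W1), $P\rho(x,\cdot)=\rho(x,\cdot)+\kappa d$. Thus $\rho(x,X_n)$ is a submartingale with

$$E\rho(x,X_n)=1+n\kappa d. \tag{4}$$

By (3) and (W1), $X_n$ and $\theta_n$ are integrable martingales. Below, constants $C$ do not depend on $n$ or on the starting point.

### 3.1 An Approximate Triangle Inequality

Fenchel's inequality bounds $\langle a,e\rangle$ from above by $W_x(e)+W_x^*(a)$. A Bregman walk provides a comparable bound from below.

**Proposition 1** *If $W$ has a Bregman walk, then there is $K\ge1$ such that*

$$|\langle a,e\rangle|\le K\big(1+W_x(e)+W_x^*(a)\big)\qquad\text{for all }x\in S,\ a,e\in\mathbb R^d. \tag{5}$$

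**Proof** We may assume that the right side is finite. Put $n=\lceil1+W_x(e)+W_x^*(a)\rceil$, and consider the mean-zero martingales

$$M_j=\langle a,X_j-x\rangle,\qquad M_j^*=\langle e,\theta_j-\theta_0\rangle .$$

Fenchel's inequality gives $M_n\le W_x^*(a)+d_W(X_n,x)$ and $M_n^*\le W_x(e)+d_W(x,X_n)$. The absolute mean of a mean-zero variable is twice the mean of its positive part. Hence (4) shows that $E|M_n|$ and $E|M_n^*|$ are both at most $m=2(1+\kappa d)n$.

Let $\tau$ be the first time that the submartingale $Z_j=|M_j|+|M_j^*|$ exceeds $4m$. Doob's inequality gives $\Pr(\tau>n)\ge\frac12$. Also,

$$E\max_{j\le\tau\wedge n}Z_j\le4m+EZ_{\tau\wedge n}\le6m.$$

Write $\xi_j,\xi_j^*$ for the increments of $M,M^*$. The Cauchy–Schwarz inequality and Davis's inequality, applied to the stopped martingales, yield

$$E\sum_{j\le\tau\wedge n}(|\xi_j|+|\xi_j^*|)\le C\sqrt n\,m\le Cn^{3/2}.$$

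For $j\le n$, the event $\{\tau\ge j\}$ is determined at time $j-1$ and has probability at least $\frac12$. By (W2) and the arithmetic–geometric mean inequality, the conditional mean of $|\xi_j|+|\xi_j^*|$ given the past is at least $2\sqrt{\gamma|\langle a,e\rangle|}$. The left side is therefore at least $n\sqrt{\gamma|\langle a,e\rangle|}$. It follows that $|\langle a,e\rangle|\le Cn$, which proves (5). ∎

**Proposition 2** *If $W$ has a Bregman walk, then $W$ and $W^*$ are finite on $\mathbb R^d$. Moreover, there are constants $r,L\ge1$ such that, for all $x,y,z,e\in\mathbb R^d$ and $t\ge1$,*

$$W_x(-e/K)\le1+W_x(e), \tag{6}$$

$$W_x(te)\le Ct^r(1+W_x(e)), \tag{7}$$

$$\rho(x,y)\le C(1+d_W(y,x)), \tag{8}$$

$$\rho(y,z)\le L(\rho(y,x)+\rho(x,z)). \tag{9}$$

*Inequalities (6) and (7) also hold for $W_x^*$.*

**Proof** For $x\in S$, inequality (5) gives

$$W_x(-e/K)=\sup_a\{-\langle a,e\rangle/K-W_x^*(a)\}\le1+W_x(e),$$

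which is (6). In particular, $x+(x-y)/K\in\operatorname{dom}W$ whenever $x,y\in S$.

Suppose that $S$ has a boundary point $z$. Fix $y\in S$, and take $x$ close to $z$ on the segment from $y$ to $z$. We obtain a point of $\operatorname{dom}W$ beyond $z$ on the same ray. By convexity $z\in S$, a contradiction. Thus $S=\mathbb R^d$.

Next put $f(s)=W_x(se)$, $\lambda=(1+1/K)^{1/2}$ and $s=1/\lambda$. Apply (6) at the base point $x+se$ to the vector $-se$. Since $s+s/K=\lambda$, this gives

$$f(\lambda)-f(s)-\tfrac sKf'(s)\le1-f(s)+sf'(s).$$

Hence $f(\lambda)\le1+\lambda f'(s)\le1+\lambda f(1)/(1-s)$. Iterating this bound proves (7), because $f$ is nondecreasing on $[0,\infty)$.

With $e=y-x$ we have $\rho(x,y)=1+f'(1)\le1+f(2)$, so (8) follows from (7).

The three-point identity reads

$$d_W(y,z)=d_W(y,x)+d_W(x,z)-\langle y-x,\nabla W(z)-\nabla W(x)\rangle .$$

By (5), this is at most $(K+1)(1+d_W(y,x)+d_W(x,z))$. Adding the same inequality with $y$ and $z$ exchanged proves (9).

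Finally, (5) is symmetric in $W$ and $W^*$, so the same arguments apply to $W^*$. ∎

### 3.2 Second Moments

We now add a bound on a single step:

**(W3)** $\sup_xE\,d_W(X',x)^2<\infty$.

**Proposition 3** *A Bregman walk satisfying (W3) has $E\rho(x,X_n)^2\le Cn^2$ for all $x$ and $n\ge1$.*

**Proof** We use the stopping argument of Hoffmann-Jørgensen (1974). Let

$$R=\max_{j\le n}\rho(x,X_j),\qquad J=\max_{1\le j\le n}\rho(X_{j-1},X_j).$$

By (8) and (W3), $EJ^2\le Cn$. By (4), $ER<\infty$, and Doob's inequality gives $\Pr(R>t)\le Cn/t$ from every starting point.

Fix $t\ge1$, and let $\tau$ be the first time that $\rho(x,X_j)>t$. For $\tau\le j\le n$, two applications of (9) give

$$\rho(x,X_j)\le L^2\big(t+J+\rho(X_\tau,X_j)\big).$$

The strong Markov property at $\tau$ therefore yields

$$\Pr(R>3L^2t)\le\Pr(J>t)+\frac{Cn}{t}\Pr(R>t).$$

Multiplying by $2t$ and integrating, we obtain

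$$\frac{ER^2}{9L^4}\le1+EJ^2+Cn\,ER.$$

So $ER^2$ is finite and at most $Cn+Cn(ER^2)^{1/2}$, which proves the claim. ∎

By (3), the martingales $X_n$ and $\theta_n$ are now square integrable.

### 3.3 Rigidity

The last condition compares the covariances of a step with the Hessian before and after it:

**(W4)** For every $x$, $E[\Delta\Delta^{*T}]=\kappa I$ and

$$\kappa H^{-1}\preceq\operatorname{Cov}\Delta\preceq\kappa P(H^{-1}),\qquad \kappa H\preceq\operatorname{Cov}\Delta^*\preceq\kappa PH .$$

**Theorem 1** *If $W$ has a Bregman walk satisfying (W3) and (W4), then $W$ is a quadratic polynomial on $\mathbb R^d$.*

**Proof** *Step 1: the Hessian is bounded above and below.* Condition (W4) implies $H\preceq P^jH$ and $H^{-1}\preceq P^j(H^{-1})$ for all $j$. Martingale increments are orthogonal, so

$$\operatorname{Cov}X_n\succeq n\kappa H(x)^{-1},\qquad \operatorname{Cov}\theta_n\succeq n\kappa H(x).$$

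Let $Y_n$ be an independent walk started at $y$. These bounds give

$$n^2\kappa^2\operatorname{tr}\big(H(x)^{-1}H(y)\big)\le E\langle X_n-x,\nabla W(Y_n)-\nabla W(x)\rangle^2 .$$

By (5) and (9), the inner product has absolute value at most

$$C\big(\rho(x,X_n)+\rho(x,y)+\rho(y,Y_n)\big).$$

Proposition 3 bounds its second moment by $C(n^2+\rho(x,y)^2)$. Dividing by $n^2$ and letting $n\to\infty$, we find $\operatorname{tr}(H(x)^{-1}H(y))\le C$ for all $x,y$. Taking $x=0$, and then $y=0$, shows that $C^{-1}I\preceq H\preceq CI$ on $\mathbb R^d$.

*Step 2: an extremal Hessian.* Choose $A$ of largest Frobenius norm in the closure of $\{H(x):x\in\mathbb R^d\}$. By Step 1, $A\succ0$. Define

$$g(x)=\nabla W(x)-Ax,\qquad u=|A|^2-\operatorname{tr}(AH),$$

$$w=\operatorname{tr}(H-2A+AH^{-1}A)=\operatorname{tr}\big((H-A)H^{-1}(H-A)\big).$$

The choice of $A$ gives $|H-A|^2\le2u$ and $\inf u=0$. Hence $0\le w\le Cu$. Since $H\preceq PH$, we also have $Pu\le u$.

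One increment of the martingale $g(X_n)$ is $\Delta^*-A\Delta$. Its covariance is

$$\operatorname{Cov}\Delta^*-2\kappa A+A(\operatorname{Cov}\Delta)A.$$

Thus (W4) gives $\kappa w\le E|\Delta^*-A\Delta|^2\le\kappa Pw$. In particular, $w\le P^jw\le CP^ju\le Cu$ for all $j$. Summing over $n$ steps, we get

$$n\kappa\,w(x)\ \le\ E|g(X_n)-g(x)|^2\ \le\ Cn\,u(x). \tag{10}$$

We use the upper bound at points where $u$ is small, and then the lower bound at an arbitrary point.

*Step 3: $g$ grows sublinearly.* Let $y_n$ minimize $u$ on the ball $\{|y|\le n^{1/4}\}$, so that $u(y_n)\to0$. Let $Y^{(n)}_j$ be the walk started at $y_n$. Since $Pu\le u$,

$$E|H(Y_j^{(n)})-A|^2\le2u(y_n)\qquad\text{for every }j.$$

By (W4) and Step 1, the conditional covariances of the increments of $Y^{(n)}$ therefore tend to $\kappa A^{-1}$ in $L^1$, uniformly in $j$. The increments have bounded fourth moments by (W3), because $|\Delta|^2\le C\,d_W(X',x)$. The martingale central limit theorem shows that $Z_n=Y_n^{(n)}/\sqrt n$ converges in law to $Z\sim N(0,\kappa A^{-1})$.

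Put $g_n(z)=g(\sqrt n\,z)/\sqrt n$. These maps have a common Lipschitz constant, and $g_n(0)\to0$. Since $|g(y_n)|=O(n^{1/4})$, the upper bound in (10) gives $E|g_n(Z_n)|^2\to0$.

Any locally uniform subsequential limit $g_\infty$ of the $g_n$ thus satisfies $E\min(1,|g_\infty(Z)|)=0$. As $Z$ has full support, $g_\infty=0$. By the Arzelà–Ascoli theorem, $g_n\to0$ locally uniformly. This means that $|g(x)|=o(|x|)$ as $|x|\to\infty$.

*Step 4: conclusion.* Start the walk at any $x$. By (W4) and Step 1, $E|X_n|^2\le|x|^2+Cn$. Step 3 then gives $E|g(X_n)-g(x)|^2=o(n)$. The lower bound in (10) forces $w(x)=0$, that is, $H(x)=A$. ∎

## 4. Families Whose Means Are Modes

We begin with an elementary observation.

**Lemma 2** *Let $\phi$ be strictly convex and differentiable on an open convex set $S$. If $h:S\to\mathbb R$ satisfies $h(x)-h(\mu)\le d_\phi(x,\mu)$ for all $x,\mu\in S$, then $h$ is constant.*

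**Proof** We have $|h(x)-h(\mu)|\le\langle x-\mu,\nabla\phi(x)-\nabla\phi(\mu)\rangle$. Since $\nabla\phi$ is continuous, this is $o(|x-\mu|)$ as $x\to\mu$. So $h$ has derivative zero everywhere. ∎

The next lemma removes boundary terms from integration by parts.

**Lemma 3** *Suppose that a regular family has $b_\phi$ almost everywhere constant on $S$. Then $\phi\to\infty$ at every boundary point of $S$.*

**Proof** The member with mean $\mu$ has density $p=b\exp(-d_\phi(\cdot,\mu))$ on $S$, where $b$ is constant. Convexity and non-negativity of $d_\phi(\cdot,\mu)$ give

$$p\big(\tfrac{x+z}2\big)\ge e^{-d_\phi(z,\mu)/2}p(x)\qquad(x,z\in S).$$

Let $x_0$ be a boundary point, and let $\ell$ be an affine function that vanishes at $x_0$ and is positive on $S$. Then

$$\ell(\mu)=\int_S\ell\,p\ \ge\ 2^{-d}\int_S\ell\big(\tfrac{x+z}2\big)\,p\big(\tfrac{x+z}2\big)\,dx\ \ge\ 2^{-d-1}\ell(z)\,e^{-d_\phi(z,\mu)/2}.$$

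Choose $v$ with $x_0+v\in S$, and put $f(s)=\phi(x_0+sv)$ and $k=2^{d+2}$. Taking $\mu=x_0+sv$ and $z=x_0+ksv$ with $s>0$ small gives

$$f(ks)-f(s)-(k-1)sf'(s)=d_\phi(z,\mu)\ge2\log2 .$$

Suppose that $\phi(x_0)$ is finite. Then $f$ is continuous at $0$, because $\phi$ is closed and convex. The bounds $f(s)-f(0)\le sf'(s)\le f(2s)-f(s)$ show that the left side tends to zero, a contradiction. So $\phi(x_0)=\infty$, and lower semicontinuity finishes the proof. ∎

**Theorem 2** *For a regular exponential family of Lebesgue densities on $\mathbb R^d$, the following are equivalent.*

(i) *For some version of $p_0$, every $p_\theta$ attains its maximum at its mean.*

(ii) *Some version of $p_0$ is continuous on $S$, and for this version $\sup_{x\in S}p_\theta(x)$ is finite and independent of $\theta$.*

(iii) *The function $b_\phi$ is almost everywhere constant on $S$.*

(iv) *The family is Gaussian.*

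**Proof** Clearly (iv) implies (i) and (ii).

Assume (i). By (1), $e^{-d_\phi(x,\mu)}b_\phi(x)\le b_\phi(\mu)$ for all $x,\mu\in S$. Since $b_\phi$ is positive somewhere on $S$, it is positive everywhere on $S$. Lemma 2 applied to $\log b_\phi$ gives (iii).

Assume (ii), and call the supremum $c$. Evaluating each density at its mean shows that $b_\phi\le c$ on $S$. Outside any neighborhood of $\mu$, the function $d_\phi(\cdot,\mu)$ is bounded away from zero. By (1), the supremum can therefore be approached only as $x\to\mu$. Continuity gives $b_\phi(\mu)=c$, so (iii) holds.

Finally, assume (iii). Take $W=\phi$, and let $P(x,\cdot)$ be the member of the family with mean $x$. Its density is $e^{-U}$, where $U$ equals $d_\phi(\cdot,x)$ plus a constant. By Lemma 3 we may apply Lemma 1. Here

$$\nabla U(X')=\Delta^*,\qquad U(X')-\min U=d_\phi(X',x),\qquad \operatorname{Cov}\Delta=H(x)^{-1}.$$

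Parts (a), (b) and (c) of Lemma 1 give (W1), (W2) and (W3), with $\kappa=1$ and $\gamma=\frac14$. Proposition 2 shows that $S=\mathbb R^d$. Parts (a), (d) and (e) then give

$$E[\Delta\Delta^{*T}]=I,\qquad H\preceq\operatorname{Cov}\Delta^*=PH,\qquad H^{-1}=\operatorname{Cov}\Delta\preceq P(H^{-1}).$$

This is (W4). By Theorem 1, $\phi$ is quadratic, and (1) gives (iv). ∎

## 5. Families with a Flat Mixture

On $S$ we have $b_\phi(x)=\sup_\theta p_\theta(x)$, the maximized likelihood that underlies the universal code of Shtarkov (1987). Thus Theorem 2 concerns the *hard* assignment of a point to its best parameter. We now replace the supremum by an integral. The case $\alpha=1$ below corresponds to *soft* assignment under a flat prior.

**Theorem 3** *Consider a regular exponential family of Lebesgue densities on $\mathbb R^d$, and fix $\alpha\in(0,\infty)$. Suppose that there is $c\in(0,\infty)$ with*

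$$\int_\Theta p_\theta(x)^\alpha\,d\theta=c\qquad\text{for all }x\in\mathbb R^d. \tag{11}$$

*Then $\log p_0$ is quadratic and the family is Gaussian. Conversely, the usual densities of a Gaussian family satisfy (11).*

**Proof** The converse follows by translating $\theta$. Assume (11). Then $p_0>0$, and $W=-\log p_0$ satisfies

$$\alpha W(x)=\log\int_\Theta e^{\alpha(\langle\theta,x\rangle-\psi(\theta))}d\theta-\log c .$$

Let $q_x(\theta)=p_\theta(x)^\alpha/c$, a probability density on $\Theta$. The function $W$ is finite and smooth on $\mathbb R^d$, with

$$\nabla W(x)=E_{q_x}\theta,\qquad H(x)=\alpha\operatorname{Cov}_{q_x}\theta\succ0.$$

So $W$ is of Legendre type. Define $P(x,\cdot)$ by drawing $\theta\sim q_x$ and then $X'\sim p_\theta$.

Lemma 1 applies to $p_\theta$, whose negative log-density has gradient $\nabla W-\theta$. It also applies to $q_x$, whose negative log-density has gradient $\alpha(\nabla\psi-x)$. Indeed, $\psi\to\infty$ at the boundary of $\Theta$ because $\psi$ is closed and $\Theta$ is open. Put

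$$\eta=\theta-\nabla W(x),\qquad \zeta=\nabla\psi(\theta)-x,\qquad \kappa=1+1/\alpha.$$

*Conditions (W1) and (W2).* Lemma 1(a) for $p_\theta$ gives

$$E[\Delta\mid\theta]=\zeta,\qquad E[\Delta^*\mid\theta]=\eta,\qquad E[\Delta\Delta^{*T}\mid\theta]=\zeta\eta^T+I. \tag{12}$$

For $q_x$ it gives $E\zeta=E\eta=0$ and $E[\zeta\eta^T]=I/\alpha$. Since $\langle\Delta,\Delta^*\rangle\ge0$, Tonelli's theorem yields $E\langle\Delta,\Delta^*\rangle=\kappa d$. By (3), both increments are integrable, and (12) shows that they have mean zero. Jensen's inequality and Lemma 1(b) for $q_x$ give

$$E|\langle a,\Delta\rangle|\,E|\langle e,\Delta^*\rangle|\ge E|\langle a,\zeta\rangle|\,E|\langle e,\eta\rangle|\ge\frac{|\langle a,e\rangle|}{4\alpha}.$$

Thus $P$ is a Bregman walk. By Proposition 2, $\nabla W$ maps onto $\mathbb R^d$. Its values are means of densities on the open convex set $\Theta$, so $\Theta=\mathbb R^d$.

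*Condition (W3).* Let $\Lambda=\log(\max p_\theta/p_\theta(X'))$. By Fenchel's inequality,

$$W_x(\Delta)=\log\frac{p_\theta(x)}{p_\theta(X')}+\langle\eta,\Delta\rangle\le\Lambda+\tfrac12W_x(\Delta)+\tfrac12W_x^*(2\eta).$$

Hence $W_x(\Delta)\le2\Lambda+W_x^*(2\eta)$. Lemma 1(c) bounds $E\Lambda^2$ uniformly.

To bound the other term, let $N$ be the Minkowski functional of the convex body $\{W_x^*\le1\}$. Convexity gives $N\le\max(1,W_x^*)$. Together with (6) for $W_x^*$, this gives $N(-a)\le2KN(a)$. Consider the norm $\|a\|=\max(N(a),N(-a))$. By (12) and Jensen's inequality,

$$E\|\eta\|\le2K\big(1+EW_x^*(\Delta^*)\big)\le2K(1+\kappa d).$$

By (7), $W_x^*(2\eta)\le C(1+\|\eta\|)^r$. Since $\eta$ is log-concave, Borell's inequality bounds the second moment of this quantity uniformly in $x$. This proves (W3).

*Condition (W4).* The increments are now square integrable, so (12) gives $E[\Delta\Delta^{*T}]=\kappa I$. Write $G=\nabla^2\psi(\theta)$. Parts (d) and (e) of Lemma 1 give, for $q_x$,

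$$H^{-1}\preceq EG=\alpha\operatorname{Cov}\zeta,\qquad H\preceq E[G^{-1}],$$

and, for $p_\theta$,

$$G^{-1}\preceq E[H(X')\mid\theta]=\operatorname{Cov}(\Delta^*\mid\theta),\qquad G\preceq E[H(X')^{-1}\mid\theta].$$

Therefore $H^{-1}\preceq EG\preceq P(H^{-1})$ and $H\preceq PH$. By the law of total covariance,

$$\operatorname{Cov}\Delta=\kappa\,EG,\qquad \operatorname{Cov}\Delta^*=H/\alpha+PH .$$

These relations imply (W4), and Theorem 1 shows that $W$ is quadratic. ∎

## 6. Consequences

### 6.1 Soft Clustering

The most direct way to turn a distortion into a cluster model is to exponentiate and normalize it. The soft clustering algorithm of BMDG re-estimates each center by a weighted mean. We can now say exactly when this update is the maximization step for that direct model.

**Corollary 1** *Let $\phi$ be strictly convex and differentiable on a nonempty open convex set $S\subseteq\mathbb R^d$, and fix $\beta>0$. Put $Z(\mu)=\int_Se^{-\beta d_\phi(x,\mu)}dx$. The following are equivalent.*

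(a) *$Z$ is constant on $S$.*

(b) *For every finite weighted data set in $S$, the weighted mean maximizes the weighted log-likelihood of the model $e^{-\beta d_\phi(x,\mu)}/Z(\mu)$.*

(c) *$S=\mathbb R^d$ and $d_\phi$ is a Mahalanobis distance.*

**Proof** Absorb $\beta$ into $\phi$. The integral $Z(\mu)$ is finite because $d_\phi(\cdot,\mu)$ grows at least linearly. Clearly (c) implies (a). Statement (a) implies (b) because the mean minimizes expected Bregman divergence (BMDG, Proposition 1). Applying (b) to a single point $x$ gives $\log Z(x)-\log Z(\mu)\le d_\phi(x,\mu)$, so Lemma 2 yields (a).

Assume (a). The log-concave function $e^{-\phi}1_S$ generates a regular family with mean space $S$. Let $\psi$ be its cumulant function. The set $\nabla\phi(S)$ is open by invariance of domain, and for $\theta$ in this set

$$\psi(\theta)=\sup_{x\in S}\{\langle\theta,x\rangle-\phi(x)\}+\log Z.$$

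When $\theta=\nabla\phi(\mu)$ the supremum is attained at $\mu$, so $\nabla\psi(\nabla\phi(\mu))=\mu$. Since $\nabla\psi:\Theta\to S$ is a bijection, every member of the family arises in this way and has a mode at its mean. Theorem 2 gives (c). ∎

### 6.2 Posterior Means and Posterior Modes

**Corollary 2** *Let $X$ have a probability density $\pi$ on $\mathbb R^d$. Let $Y=BX+\xi$, where the matrix $B$ is injective and $\xi\sim N(0,\Sigma)$ is independent of $X$, with $\Sigma\succ0$. If $E[X\mid Y=y]$ maximizes the posterior density for every $y$, then $X$ is Gaussian.*

**Proof** The posteriors form the exponential family with

$$p_0(x)=\pi(x)\exp(-\tfrac12x^TB^T\Sigma^{-1}Bx),\qquad\theta=B^T\Sigma^{-1}y.$$

Here $\Theta=\mathbb R^d$, and every $\theta$ occurs. By Theorem 2, $\log p_0$ is almost everywhere equal to a quadratic polynomial. So is $\log\pi$, and $\pi$ is integrable. ∎

### 6.3 Entropic Transport

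**Corollary 3** *Let $\varepsilon>0$ and let $u,v:\mathbb R^d\to\mathbb R$ be measurable. Put*

$$k(x,y)=\exp\big(u(x)+v(y)-|x-y|^2/2\varepsilon\big).$$

*If $\int k(x,y)\,dx=1$ for all $y$ and $\int k(x,y)\,dy=1$ for all $x$, then $u$ and $v$ are polynomials of degree at most two.*

**Proof** The densities $k(\cdot,y)$ form the family generated by $p_0=\exp(u-|x|^2/2\varepsilon)$, with $\theta=y/\varepsilon$ and $\Theta=\mathbb R^d$. Theorem 3 with $\alpha=1$ gives the claim for $u$. The first marginal condition then gives it for $v$. ∎

### 6.4 Stability

**Corollary 4** *For every $d$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that an exponential family on $\mathbb R^d$ is generated by an upper semicontinuous log-concave density. Suppose also that every member, with mean $\mu$ and covariance $\Sigma$, has a mode $m$ with $|\Sigma^{-1/2}(m-\mu)|\le\delta$. Then every member is within total variation distance $\varepsilon$ of the Gaussian with the same mean and covariance.*

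**Proof** Suppose not. By affine invariance there are log-concave densities $f_n=e^{-U_n}$ with mean $0$ and covariance $I$, each at distance at least $\varepsilon$ from $N(0,I)$, whose families satisfy the hypothesis with $\delta_n\to0$.

Such densities are tight and uniformly bounded (Lovász and Vempala, 2007), so a subsequence converges weakly to a density. For log-concave densities, this implies convergence almost everywhere, in total variation and in moments, to a log-concave limit (Cule and Samworth, 2010, Proposition 2). Write the limit as $f=e^{-U}$ with $U$ closed and convex.

Since $U_n\to U$ on a dense set and $\operatorname{dom}U$ has nonempty interior, $U_n$ epi-converges to $U$. Hence $U_n^*\to U^*$ locally uniformly on $\operatorname{int}\operatorname{dom}U^*$ (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34). This set is the parameter space of the family generated by $f$.

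Fix $\theta$ in it. For some $s>0$ and all large $n$, we have $U_n(x)-\langle\theta,x\rangle\ge s|x|-C$. By dominated convergence, the means and covariances of the members with parameter $\theta$ converge. Their chosen modes $m_n$ therefore tend to the limiting mean $\mu$. Epi-convergence gives

$$U(\mu)-\langle\theta,\mu\rangle\le\liminf_n\big(U_n(m_n)-\langle\theta,m_n\rangle\big)=-U^*(\theta),$$

so $\mu$ is a mode. By Theorem 2, $f$ is the density of $N(0,I)$, a contradiction. ∎

## 7. Related Work

Three lines of work are closest to this paper. The first characterizes divergences and families by their statistical properties. Banerjee, Guo and Wang (2005) showed that, under smoothness conditions, optimality of the mean characterizes Bregman divergences. Corollary 1 adds the requirement that the mean remain optimal after normalization.

Daniels (1980) and Blæsild and Jensen (1985) studied exact saddlepoint approximations. There $b_\phi$ is proportional to $(\det\nabla^2\phi)^{1/2}$, a different condition that also admits the gamma and inverse Gaussian families. Harremoës (2018) characterized Gaussian families by self-conjugacy of the cumulant function. Letac, Mattner and Piccioni (2018) and Barnes, Dytso, Liu and Poor (2024) obtained Gaussian characterizations from medians that depend linearly on the parameter. In Theorem 2 the dependence of the mode on the parameter is not prescribed. Gribonval (2011) showed that, under Gaussian noise, the posterior mean can be written as a posterior mode for a possibly different prior. Corollary 2 determines when the original prior serves. The characterization of the exponential function by Miles and Williamson (1986) is a one-dimensional Poisson relative of Theorem 3.

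The second line is the theory of the Monge–Ampère equation. Approximate symmetry and triangle inequalities for $d_W$ are known when the Monge–Ampère measure of $W$ is doubling (Gutiérrez and Huang, 2000; Forzani and Maldonado, 2004). Propositions 1 and 2 derive conclusions of this kind from martingale hypotheses. Combining Hessian bounds, rescaling at infinity and a subsolution property of second derivatives is familiar from Liouville theorems such as that of Caffarelli and Li (2004). Our proof uses no regularity theory for partial differential equations.

The third line is entropic optimal transport. The idea of pairing the Cramér–Rao and Brascamp–Lieb inequalities to control Hessians, which we use to verify (W4), is due to Chewi and Pooladian (2023). Their bounds require a strongly log-concave marginal. Lebesgue marginals provide no such curvature, and Step 1 of Theorem 1 obtains the bounds from the long-time behavior of the walk.

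We know of no earlier proof of Theorem 2 or Theorem 3 for $d\ge2$. We make no priority claim for the one-dimensional cases.

## 8. Concluding Remarks

Every Bregman divergence makes the centroid the best representative of a cluster. Among regular exponential families of Lebesgue densities, only the Gaussian ones always make it the most probable point as well. The factor $b_\phi$ in the correspondence of BMDG is therefore needed for every other such family.

Two questions remain open here. Corollary 4 is proved by compactness and gives no rate for $\delta$ in terms of $\varepsilon$ and $d$. Also, the martingale property of $\nabla\phi(X_n)$ relies on invariance under all translations, so the method does not directly classify the families on $\mathbb Z^d$ with constant $b_\phi$.

## Appendix A. Proof of Lemma 1

Extend $p=e^{-U}$ by zero outside $O$. It is continuous, and log-concavity gives $p(y)\le Ce^{-s|y|}$ for some $s>0$. On each line, $p$ is unimodal and absolutely continuous, so its variation on an interval is at most twice its supremum there. Hence $\int(1+|y|)|\partial_ep|\,dy<\infty$. Integrating by parts along lines gives

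$$E[h(Y)\,\partial_eU(Y)]=E[\partial_eh(Y)]\qquad\text{for every Lipschitz }h. \tag{13}$$

**(a)** Take $h$ affine in (13).

**(b)** Assume $a\ne0$, and put $\sigma=E|\langle a,Y-m\rangle|$. Let $h$ be $\langle a,y-m\rangle$ truncated to $[-2\sigma,2\sigma]$. By (13) and Markov's inequality,

$$2\sigma\,E|\partial_eU(Y)|\ge|\langle a,e\rangle|\Pr\big(|\langle a,Y-m\rangle|<2\sigma\big)\ge\tfrac12|\langle a,e\rangle|.$$

**(c)** Translate the minimizer of $U$ to $0$, and put $V=U-\min U$. Convexity gives $V(y/2)\le V(y)/2$. Thus $\int e^{-V/2}\le2^d\int e^{-V}$, which is the claim.

**(d)** Let $f$ be the restriction of $U$ to a line in direction $e$ that meets $O$. Let $t_0$ be its minimizer and $t_1\le\infty$ the right endpoint of its domain. By Tonelli's theorem,

$$\int_{t_0}^{t_1}f'(t)^2e^{-f(t)}dt=\int_{t_0}^{t_1}f''(s)\int_s^{t_1}f'(t)e^{-f(t)}dt\,ds=\int_{t_0}^{t_1}f''(s)e^{-f(s)}ds.$$

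The same identity holds to the left of $t_0$. Integrating over parallel lines gives $E(\partial_eU)^2=E\,\partial_e^2U$. Finally, (a) and the Cauchy–Schwarz inequality give $\langle a,e\rangle^2\le(a^T\Sigma a)\,E(\partial_eU)^2$. Take $a=\Sigma^{-1}e$. ∎
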